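# Optimal Lockdown in Nearly Linear Time without the High-Spread Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed lockdown that makes infections decay at a prescribed rate can be designed by minimizing an economic cost subject to an eigenvalue bound. Ma, Liu and Olshevsky reduced this problem to matrix balancing when activity may be raised above its normal level, or when the epidemic spreads quickly at every location. For the remaining case they gave a cubic-time algorithm, valid for infection matrices built from a travel matrix. Here we remove the high-spread assumption and allow arbitrary strongly connected directed networks. We give a randomized algorithm whose output meets the eigenvalue bound and the activity limits exactly and costs at most $\varepsilon$ more than the optimum. Its expected number of arithmetic operations is linear in the number of nonzero input entries, up to a factor polylogarithmic in the network size, the range of the data, $1/\varepsilon$, and a given bound $\kappa$ on the imbalance of the optimal solution. For travel matrices with positive diagonal, the dependence on $\kappa$ disappears. The main tool is a nearly linear time algorithm for obstacle problems whose quadratic form is the inverse of the symmetrized inverse of a directed Eulerian Laplacian.

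## 1. Introduction

Restricting activity slows an epidemic and harms the economy, and both effects vary from place to place. Ma, Liu and Olshevsky [1] modeled this trade-off by assigning a fixed activity level to each location. The levels are chosen to minimize a cost, subject to an eigenvalue bound that forces infections to decay.

Their main theorem has three parts. If levels may exceed their normal values, the problem reduces to matrix balancing. The same holds for the constrained problem, in which they may not, under a "high-spread" assumption. Without that assumption, the constrained problem is solved in $\widetilde O(n^3)$ time for $n$ locations, provided the infection matrix has the symmetric structure that comes from a travel matrix.

The third case contains every instance in which some location should be left fully open. These locations are not known in advance, and the limits on their activity make the objective nonsmooth.

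Here we show that the constrained problem can be solved to high accuracy in nearly linear time, with neither the high-spread assumption nor symmetry. We assume that the network is strongly connected, and we count exact arithmetic operations. For general networks the logarithmic factors involve the imbalance of the optimal solution, as they do in [1]. For the travel model they do not.

The proof has two parts. First, we follow a path of feasible lockdowns on which a maximum principle permits steps of constant size. This reduces the problem to polylogarithmically many quadratic problems with bounds on the variables. Second, we solve these problems recursively. The recursion rests on a comparison between a directed graph and its Schur complement onto a random vertex set.

## 2. Results

**Lockdown model.** We use the model of [1], which builds on [2]. A lockdown is a vector $z>0$ of activity levels, and it produces the infection matrix
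$$A_z=C\,\mathrm{diag}(z)B^\top ,$$
where $B,C$ are nonnegative $n\times n$ matrices and $n\ge2$. In the *travel model*,
$$C=\tau,\qquad B^\top=D_1\tau^\top D_2. \tag{1}$$
Here $\tau$ is the matrix of travel rates, $D_2=\mathrm{diag}(N_1,\dots,N_n)$ holds the populations, and $D_1$ is diagonal with $(D_1)_{ll}=1/\sum_kN_k\tau_{kl}$.

**Decay of infections.** Let $\alpha$ be the desired decay rate, and let $s>0$ be the vector of initial susceptible fractions. As shown in [1], the eigenvalue condition for decay at rate $\alpha$ is equivalent to
$$\rho\big(\mathrm{diag}(s)A_z\big)\le q, \tag{2}$$
where $\rho$ is the spectral radius. In the SIS model, with transmission rate $\beta$ and recovery rate $\gamma>\alpha$, one takes $s=\mathbf 1$ and $q=(\gamma-\alpha)/\beta$. The SIR model has the same $q$ and a general $s$. The COVID-19 model of [1] has transmission rates $\beta^{\rm a},\beta^{\rm s}$, recovery rates $r^{\rm a},r^{\rm s}$ and symptom rate $\epsilon_0$. There, for $\alpha<\min(r^{\rm s},\epsilon_0+r^{\rm a})$,
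$$q=\frac{(\epsilon_0+r^{\rm a}-\alpha)(r^{\rm s}-\alpha)}{\beta^{\rm s}\epsilon_0+\beta^{\rm a}(r^{\rm s}-\alpha)}.$$
These rates play no further role, and we later reuse their letters.

**Lockdown cost.** For a fixed exponent $\nu\ge1$ and weights $c_l>0$, the cost is
$$c(z)=\sum_{l=1}^nc_l\,(z_l^{-\nu}-1). \tag{3}$$
The main theorem of [1] concerns $\nu=1$. Larger exponents were treated there numerically, by projected gradient descent with a semidefinite program in each step.

### 2.1. Analytical Results

The *constrained* lockdown problem minimizes (3) subject to (2) over $z\in(0,1]^n$. The *unconstrained* problem does so over all $z>0$.

**Main theoretical contribution.** Suppose that $B^\top C$ is strongly connected. Let $\Lambda$ bound the nonzero data and their reciprocals. Let $\kappa$ be a given bound on the ratio between entries of the Perron vector at an optimal lockdown. We solve both problems to additive accuracy $\varepsilon$ in expected time
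$$\big(\mathrm{nnz}(B)+\mathrm{nnz}(C)\big)\log^{O(1)}(n\Lambda\kappa/\varepsilon).$$
In the travel model with positive diagonal, the expected time is $\mathrm{nnz}(\tau)\log^{O(1)}(n\Lambda/\varepsilon)$. The formal statement is Theorem 1 in SI Sec. 3.1. For the constrained problem, the comparison with [1] is as follows.

| Setting | Main theorem of [1] | Theorem 1 |
|---|---|---|
| Travel model, no high-spread assumption | $\widetilde O(n^3)$ | $\widetilde O(\mathrm{nnz}(\tau))$ |
| General $B,C$, no high-spread assumption | not covered | $\widetilde O(\mathrm{nnz}(B)+\mathrm{nnz}(C))$, with powers of $\log\kappa$ |
| Exponents $\nu>1$ | not covered | same bounds as for $\nu=1$ |

The algorithm never forms $A_z$ or $B^\top C$. These products can be dense even when $\tau$ is sparse, for instance when residents of every location visit one hub.

## 3. Discussion

The high-spread assumption does not mark a boundary between nearly linear and cubic time. Locations that should stay open can be handled at polylogarithmic extra cost, even on directed networks.

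The result has limitations. The power of the logarithm is large, we report no experiments, and we do not analyze bit complexity. For general directed networks, $\log\kappa$ can be as large as the diameter times a logarithmic factor. For the unconstrained problem with $\nu=1$ and very large $\kappa$, the almost-linear time balancing algorithm of [7] can therefore be faster than ours. We leave open whether $\kappa$ can be removed from the general constrained problem. We also do not treat the saturating costs considered in the experiments of [1].

---

# Supplementary Information

## SI 1. Related Work

The closest work is [1]. Its fast cases use the balancing algorithm of [6], whose running time depends on $\log\kappa$. Earlier work gave semidefinite [2] and geometric [3] programming formulations, which yield polynomial-time algorithms. Later work reduces a quarantine problem to balancing under an additional assumption [4], or passes the eigenvalue constraint to a general nonlinear solver [5].

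Matrix balancing is a convex flow problem with a separate cost on each arc, and such problems can be solved in almost-linear time [7]. Minimum-cost flow now has a nearly linear time algorithm [8]. These results do not apply directly here. For $\nu=1$, the constrained problem amounts to minimizing $\sum_lc_l\max\{1,(Pv)_l/v_l\}$ over $v>0$, for a nonnegative matrix $P$. Each maximum couples all arcs leaving a vertex. We know of no published high-accuracy algorithm for this problem that runs in nearly or almost linear time.

### SI 1.1. Techniques Taken from Earlier Work

Chen, Peng and Wang [9] minimize an *undirected* Laplacian form plus convex vertex functions in nearly linear time. Our recursion follows their design. It preconditions by a forest attached to a small core, a structure due to Mądry [10]. It also eliminates leaves, compresses vertex functions on a geometric grid, and uses accelerated proximal steps. The new ingredient is the treatment of the directed form $H(L)$ defined below, in Lemmas 10–12.

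The form $H(L)$ appears in the analysis of directed Laplacian solvers [12, 13]. Decomposing a flow into cycles to bound its nonsymmetric part is a known device [18]. Random terminal sets were used for undirected Schur complements in [19]. The sampling of diagonally dominant blocks in Lemma 11 is standard [13, 14].

Our outer loop maintains positive left and right vectors that scale an M-matrix to diagonal dominance while a regularization decreases, as in [11]. Here the diagonal of the matrix is also being optimized. The damping of our Newton step is of Levenberg–Marquardt type.

## SI 2. Mathematical Background

We write $\|x\|_Q^2=x^\top Qx$. Products, quotients, exponentials and inequalities of vectors are entrywise. A matrix indexed by a subset of the vertices is padded with zeros when it is added to or compared with a larger one. The subdifferential and conjugate of a convex function $h$ are $\partial h$ and $h^*$.

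Running times count exact real operations, including $\exp$ and $\log$. Constants may depend on $\nu$. The symbol $\ell$ denotes a logarithmic size parameter, which is at least the logarithm of the input size and at least a sufficiently large constant.

### SI 2.1. Grounded Eulerian Laplacians

A *grounded Eulerian Laplacian* on a set $V$ is a nonsingular matrix $L$ with nonpositive off-diagonal entries and nonnegative row and column sums. Add a ground vertex $0$. Give the arc $ij$ the weight $w_{ij}=-L_{ij}$, and let $w_{i0}$ and $w_{0i}$ be the $i$th row and column sums. The resulting digraph is strongly connected, and in-degree equals out-degree at each vertex.

Vectors are always extended by $x_0=0$. With $U=U(L)=(L+L^\top)/2$, we have
$$x^\top Ly=\sum_{i,j}w_{ij}x_i(y_i-y_j),\qquad \|x\|_U^2=\tfrac12\sum_{i,j}w_{ij}(x_i-x_j)^2 .$$
Define $H=H(L)=LU^{-1}L^\top$. Then $H(tL)=tH(L)$ for $t>0$, and
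$$H^{-1}=\tfrac12(L^{-1}+L^{-\top}),\qquad \|x\|_H=\max_{y\ne0}\frac{x^\top Ly}{\|y\|_U},\qquad U\preceq H. \tag{4}$$
The last relation follows by taking $y=x$ in the second.

For $S\subseteq V$, let $L^S$ be the Schur complement of $L$ onto $S$. It is again a grounded Eulerian Laplacian. Since $(L^S)^{-1}=(L^{-1})_{SS}$, the first identity in (4) shows that $H(L^S)$ is the Schur complement of $H$. Thus
$$\|x_S\|_{H(L^S)}=\min\{\|y\|_H:\ y_S=x_S\},\qquad H(L^S)\preceq H. \tag{5}$$

We say that $\tilde L$ *$\delta$-approximates* $L$ if $|x^\top(\tilde L-L)y|\le\delta\|x\|_U\|y\|_U$ for all $x,y$. For $\delta\le1/2$, relation (4) then gives
$$(1-O(\delta))H(L)\preceq H(\tilde L)\preceq(1+O(\delta))H(L). \tag{6}$$

### SI 2.2. Known Algorithms

We use five published results. In (A1)–(A4), the input graph has $M$ vertices and edges in total, and $\log M\le\ell$.

**(A1)** [14, Theorem 1.1; see also 13] A grounded Eulerian Laplacian $L$ can be preprocessed in time $M\ell^{O(1)}$. Afterwards, for any $b$, one finds $x$ with $\|x-L^{-1}b\|_U\le\varepsilon\|L^{-1}b\|_U$ in time $M\ell^{O(1)}\log(2/\varepsilon)$. This applies also to $L^\top$ and to $U(L)$.

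**(A2)** [14, Theorems 2.4 and 3.3] Let $X\subseteq V$, possibly empty. Suppose that each vertex of $X$ sends at most half of its out-weight to $X$ and receives at most half of its in-weight from $X$. In time $M(\ell/\delta)^{O(1)}$ one finds a grounded Eulerian Laplacian that $\delta$-approximates $L^{V\setminus X}$ and has $|V\setminus X|(\ell/\delta)^{O(1)}$ nonzero entries.

**(A3)** [15] For an undirected Laplacian $G$ on $n$ vertices, one finds in time $M\ell^{O(1)}$ a Laplacian $G'$ with $n\ell^{O(1)}$ edges and $G\preceq G'\preceq2G$.

**(A4)** [16] For a connected undirected graph with weights $w_e$ and lengths $1/w_e$, one finds in time $M\ell^{O(1)}$ a spanning tree $T$ with $\sum_{e=ij}w_e\,\mathrm{dist}_T(i,j)\le M\ell^{O(1)}$. Parallel edges are allowed, as one sees by subdividing them.

**(A5)** [17, Proposition 2, with constant errors] Let $g$ be convex with 1-Lipschitz gradient in a norm given by an inner product. Let $\phi$ be closed, proper and convex, and let $d^*$ minimize $g+\phi$. Run the accelerated proximal gradient method from $d_0$. Suppose that each gradient has error at most $\sqrt{\varepsilon'}$ in the dual norm, and each proximal subproblem is solved to additive error $\varepsilon'$. After $J$ steps the optimality gap is at most
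$$\frac{4\|d_0-d^*\|^2}{(J+1)^2}+64J^2\varepsilon' .$$
Gradients are requested at $d_0$ and at the points $d_j+\frac{j-1}{j+2}(d_j-d_{j-1})$.

The routines (A1)–(A3) are randomized, with failure probability any chosen inverse power of the number of vertices. On graphs with at most $\ell$ vertices we replace them by exact linear algebra. Each construction then fails with probability at most any chosen inverse power of $\ell$. We say *with good probability* in this sense. The property is preserved under a union bound over $\ell^{O(1)}$ constructions.

## SI 3. Analytical Calculations

### SI 3.1. Lockdown Design

Put $\bar C=\mathrm{diag}(s)C/q$ and $P=B^\top\bar C$. Reordering a product does not change its spectral radius, so (2) is equivalent to $\rho(\mathrm{diag}(z)P)\le1$.

We assume that $B^\top C$, and hence $P$, is strongly connected. By a lemma of [1], this holds when $CB^\top$ is strongly connected and $B,C$ have no zero rows or columns. In particular, it holds in the travel model when $\tau$ is strongly connected with positive diagonal.

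Let $\Lambda\ge2$ be such that $q$, all $c_l$ and $s_i$, and all nonzero entries of $B$ and $C$ lie in $[1/\Lambda,\Lambda]$. The *imbalance* of an optimal lockdown $z^*$ is $\max_lv_l/\min_lv_l$, where $v$ is the right Perron vector of $\mathrm{diag}(z^*)P$. For the unconstrained problem with $\nu=1$, this is the imbalance that appears in [1].

**Theorem 1.** *Fix $\nu\ge1$, let $\varepsilon\in(0,1)$, and suppose that $B^\top C$ is strongly connected. For both the constrained and the unconstrained lockdown problem, a randomized algorithm returns a feasible $z$ whose cost exceeds the optimum by at most $\varepsilon$. Its expected running time is bounded as follows.*

1. *Given an upper bound $\kappa$ on the imbalance of some optimal lockdown, the time is*
$$\big(\mathrm{nnz}(B)+\mathrm{nnz}(C)\big)\log^{O(1)}(n\Lambda\kappa/\varepsilon).$$
*One may always take $\kappa=(n\Lambda)^{O(D)}$, where $D$ is the diameter of the graph of $B^\top C$.*

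2. *If $B$ and $C$ are given by (1) and $\tau$ has positive diagonal, no bound on the imbalance is needed, and the time is*
$$\mathrm{nnz}(\tau)\log^{O(1)}(n\Lambda/\varepsilon).$$

The proof passes through two intermediate problems. We introduce bounded diagonal subtraction in SI Sec. 3.2 and reduce it to an obstacle problem in SI Sec. 3.3. We solve the obstacle problem in SI Secs. 3.4 and 3.5, and assemble the proof in SI Sec. 3.6.

### SI 3.2. Bounded Diagonal Subtraction

The following extends the diagonal subtraction problem of [1].

**Definition 2.** An instance of *bounded diagonal subtraction* consists of a nonnegative $n\times n$ matrix $W$ with zero diagonal, and functions $h_1,\dots,h_n$. Each $h_i(u)$ equals $c_iu^\nu$, with $c_i\ge0$, on a nonempty closed interval contained in $[0,\infty)$, and equals $+\infty$ elsewhere. The aim is to make $h(u)=\sum_ih_i(u_i)$ small while $W-\mathrm{diag}(u)$ is stable.

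A *triple* is $(x,y,u)$ with $x,y>0$ and $\pi_i:=x_iy_i\in\partial h_i(u_i)$ for all $i$. Its *sources* are the vectors
$$(\mathrm{diag}(u)-W)x\qquad\text{and}\qquad(\mathrm{diag}(u)-W)^\top y .$$

We use the same terms for arbitrary closed convex functions $h_i$. Positive sources certify stability, and we will see that small sources certify near-optimality. We first show that a triple depends stably on its sources.

**Lemma 3.** *Let two triples for the same closed convex functions have positive sources $(a,b)$ and $(a',b')$. If all entries of $a'/a$ and $b'/b$ lie in $[e^{-\theta},e^\theta]$, then so do all entries of $x'/x$ and $y'/y$.*

*Proof.* Let $t$ be the largest entry of $x'/x$ and $y/y'$, and suppose that $t>e^\theta$. If $x_i'=tx_i$, then
$$tu_i'x_i=(Wx')_i+a_i'<t\big((Wx)_i+a_i\big)=tu_ix_i,$$
so $u_i'<u_i$. If $y_i=ty_i'$, then
$$tu_iy_i'=(W^\top y)_i+b_i<t\big((W^\top y')_i+b_i'\big)=tu_i'y_i',$$
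so $u_i<u_i'$. The two cases therefore exclude each other.

However, each case implies the other. In the first, monotonicity of $\partial h_i$ gives $x_i'y_i'\le x_iy_i$, and so $y_i/y_i'\ge t$. In the second, it gives $x_iy_i\le x_i'y_i'$, and so $x_i'/x_i\ge t$. This is a contradiction. Exchanging the two triples gives the remaining bounds. ∎

Next fix *target* sources $a,b>0$. Extend $W$ to a ground vertex by $W_{i0}=a_i$ and $W_{0i}=b_i$, and put $x_0=y_0=1$. A triple defines flows $f_{ij}=y_iW_{ij}x_j$ for $i,j\ge0$. For $i\ge1$ it defines residuals
$$\alpha_i=\pi_iu_i-\sum_{j\ge0}f_{ij},\qquad\beta_i=\pi_iu_i-\sum_{j\ge0}f_{ji},\qquad\mu=\|\alpha\|_1+\|\beta\|_1 .$$
The sources of the triple are $a+\alpha/y$ and $b+\beta/x$.

Let $r_i(x)=\sum_{j\ge0}W_{ij}x_j/x_i$, so that $\alpha_i=\pi_i(u_i-r_i(x))$. Let $\psi(t)=e^t-1-t\ge0$. For every $t\in\mathbb R^n$, extended by $t_0=0$,
$$\sum_{i\ge1}\pi_ir_i(xe^t)+b^\top(xe^t)=\sum_{i,j}f_{ij}e^{t_j-t_i}=\sum_{i,j}f_{ij}+(\alpha-\beta)^\top t+\sum_{i,j}f_{ij}\psi(t_j-t_i). \tag{7}$$
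Here and below, sums over $i,j$ include the ground vertex, while inner products do not.

**Lemma 4.** *Let $(x,y,u)$ be a triple with positive sources $(a,b)$. If $\tilde x>0$ and $(\mathrm{diag}(\tilde u)-W)\tilde x\ge a$, then $h(u)\le h(\tilde u)+b^\top\tilde x$.*

*Proof.* Take $(a,b)$ as the target, so that $\alpha=\beta=0$. The hypothesis says that $\tilde u_i\ge r_i(\tilde x)$. By (7) with $t=\log(\tilde x/x)$,
$$\pi^\top\tilde u+b^\top\tilde x\ge\sum_{i,j}f_{ij}\ge\pi^\top u .$$
Convexity gives $h(u)-h(\tilde u)\le\pi^\top(u-\tilde u)$, which completes the proof. ∎

### SI 3.3. Reduction to an Obstacle Problem

**Definition 5.** In the *Eulerian obstacle problem*, we are given a grounded Eulerian Laplacian $L$ and convex functions $\phi_i$. Each $\phi_i$ is defined on a given nonempty closed subinterval of $[-1,1]$. We minimize $\frac12\|d\|_{H(L)}^2+\sum_i\phi_i(d_i)$.

**Proposition 6.** *Suppose that $L$ has $M$ nonzero entries and $\|H(L)\|\le e^\ell$. Suppose that each $\phi_i$ is $e^\ell$-Lipschitz on its interval and can be evaluated in time $O(\ell)$. With good probability, the Eulerian obstacle problem can be solved to additive error $e^{-\ell}$ in time $M\ell^{O(1)}$.*

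We prove this in SI Sec. 3.5. Here we use it to move a triple toward a nearby target.

Set $\theta=10^{-6}$ and $\delta=14\theta$. Given a triple $(x^0,y^0,u^0)$, define
$$J_i=[\pi_i^0e^{-7\theta},\ \pi_i^0e^{7\theta}],\qquad\hat h_i(u)=\max_{\pi\in J_i}\big(\pi u-h_i^*(\pi)\big).$$
The function $\hat h_i$ is finite, and all its subgradients lie in $J_i$. For $\pi$ in the interior of $J_i$, we have $\pi\in\partial\hat h_i(u)$ if and only if $\pi\in\partial h_i(u)$. In particular, the given triple is also a triple for $\hat h$.

For a target $(a,b)$, put
$$\mathcal F(x)=\sum_i\hat h_i(r_i(x))+b^\top x,\qquad\Phi(x,\pi)=\sum_i\big(\pi_ir_i(x)-\hat h_i^*(\pi_i)\big)+b^\top x .$$
We always have $\Phi\le\mathcal F$. Any two points of $J_i$ are within a factor $e^\delta$. Hence every triple for $\hat h$ satisfies
$$\mathcal F(x)-\Phi(x,\pi)=\sum_i\big[\hat h_i(r_i)-\hat h_i(u_i)-\pi_i(r_i-u_i)\big]\le(e^\delta-1)\|\alpha\|_1\le2\delta\mu. \tag{8}$$

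**The step.** Let $(x,y,u)$ be a triple for $\hat h$. Put
$$\sigma_i=|\alpha_i|+|\beta_i|,\qquad\gamma_i^+=11\sigma_i+\alpha_i,\qquad\gamma_i^-=11\sigma_i+\beta_i,$$
so that $10\sigma_i\le\gamma_i^\pm\le12\sigma_i$. Let $L=\mathrm{diag}(\pi u+11\sigma)-(f_{ij})_{i,j\ge1}$. Then
$$(L\xi)_i=\sum_{j\ge0}f_{ij}(\xi_i-\xi_j)+\gamma_i^+\xi_i,\qquad(L^\top\xi)_i=\sum_{j\ge0}f_{ji}(\xi_i-\xi_j)+\gamma_i^-\xi_i . \tag{9}$$
Thus $L$ is a grounded Eulerian Laplacian, and
$$\xi^\top L\xi=\tfrac12\sum_{i,j}f_{ij}(\xi_i-\xi_j)^2+\tfrac12\sum_i(\gamma_i^++\gamma_i^-)\xi_i^2. \tag{10}$$

Let $\phi_i$ be the closed convex function with $\phi_i(0)=0$ and
$$\partial\phi_i(t)=\pi_i\big(\partial\hat h_i^*(\pi_ie^t)-u_i\big).$$
Its domain lies in $[-\delta,\delta]$, and $0\in\partial\phi_i(0)$. Put $d^\circ=-L^{-1}\alpha-L^{-\top}\beta$ and $H=H(L)$. Let $d$ minimize
$$\tfrac14\|d-d^\circ\|_H^2+\sum_i\phi_i(d_i). \tag{11}$$
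Then $p=\frac12H(d^\circ-d)$ satisfies $p_i\in\partial\phi_i(d_i)$, and so $p_id_i\ge0$. Define $\xi$ and $\zeta$ by
$$L\xi+p=-\alpha,\qquad L^\top\zeta-p=\beta. \tag{12}$$
By (4), $\xi-\zeta=d^\circ-2H^{-1}p=d$. The step produces
$$x'=xe^\xi,\qquad y'=ye^{-\zeta},\qquad u'=u+p/\pi .$$
We have $\pi'=\pi e^d$, and the definition of $\phi_i$ shows that this is again a triple for $\hat h$.

**Lemma 7.** *The step satisfies $\mathcal F(x')+\mu'/200\le\mathcal F(x)+\mu/200-\mu/400$.*

*Proof.* We first show that
$$\|\xi\|_\infty,\ \|\zeta\|_\infty\le1/10. \tag{13}$$
Let $t$ be the largest entry of $\xi$ and $\zeta$, and suppose that $t>1/10$. If $\xi_i=t$, then (9) gives $(L\xi)_i\ge(f_{i0}+\gamma_i^+)t>\sigma_i$, so $p_i<0$. If $\zeta_i=t$, the same argument gives $p_i>0$. But $p_i<0$ forces $\zeta_i\ge\xi_i$, and $p_i>0$ forces $\xi_i\ge\zeta_i$. Each case therefore implies the other, which is impossible. The lower bound is symmetric, so (13) holds. Consequently $\psi(t)\le\frac58t^2$ whenever $t$ is a difference $\xi_j-\xi_i$ or $\zeta_j-\zeta_i$.

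Put $E_1=\xi^\top L\xi$, $E_2=\zeta^\top L\zeta$ and $E=E_1+E_2$. Multiply the two equations in (12) by $\xi^\top$ and $\zeta^\top$, and add. This gives
$$E+p^\top d=-\alpha^\top\xi+\beta^\top\zeta\le\mu/10. \tag{14}$$
Next add the two equations and multiply by $(\xi-\zeta)^\top$. The mixed terms cancel, and we obtain
$$E_1-E_2=(\beta-\alpha)^\top d\le\delta\mu. \tag{15}$$

We now bound the new residuals. Since $f'_{ij}=f_{ij}e^{\xi_j-\zeta_i}$, equations (9) and (12) give
$$e^{-d_i}\alpha_i'=-\gamma_i^+\xi_i-\sum_{j\ge0}f_{ij}\psi(\xi_j-\xi_i),\qquad e^{-d_i}\beta_i'=\gamma_i^-\zeta_i-\sum_{j\ge0}f_{ji}\psi(\zeta_i-\zeta_j).$$
By (10) and Cauchy–Schwarz, $\sum_i\gamma_i^+|\xi_i|\le\sqrt{24\mu E_1}$ and $\sum_i\gamma_i^-|\zeta_i|\le\sqrt{24\mu E_2}$. The terms involving $\psi$ sum to at most $\frac54E$. Using $E\le\mu/10$, we get
$$\mu'\le e^\delta\big(\sqrt{48\mu E}+\tfrac54E\big)\le8\sqrt{\mu E}\le\min\{3\mu,\ \mu/4+64E\}. \tag{16}$$

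It remains to bound the change in $\mathcal F$. By (7) and (14),
$$\Phi(x',\pi)-\Phi(x,\pi)\le(\alpha-\beta)^\top\xi+\tfrac54E_1=-E-p^\top d-\beta^\top d+\tfrac54E_1 .$$
Since $u_i\in\partial\hat h_i^*(\pi_i)$,
$$\Phi(x',\pi')-\Phi(x',\pi)\le\sum_i(\pi_i'-\pi_i)(r_i(x')-u_i)=\sum_i(e^{d_i}-1)p_i-\sum_i(1-e^{-d_i})\alpha_i' .$$
The right side is at most $(1+\delta)p^\top d+2\delta\mu'$.

Add these two bounds. Use $\Phi(x,\pi)\le\mathcal F(x)$, and apply (8) to the new triple. With (14)–(16), this yields
$$\mathcal F(x')-\mathcal F(x)\le-E+\tfrac58(E+\delta\mu)+\delta\mu+\tfrac1{10}\delta\mu+12\delta\mu\le-\tfrac38E+14\delta\mu .$$
By (16), $(\mu'-\mu)/200\le\frac{64}{200}E-\frac3{800}\mu$. The claim follows because $\frac{64}{200}<\frac38$ and $14\delta<\frac1{800}$. ∎

**Lemma 8.** *Let $(x^0,y^0,u^0)$ be a triple for $h$ whose sources are within a factor $e^{2\theta}$ of a target $(a,b)$. Suppose that $x^0,y^0,a,b$ and all nonzero finite data of the instance lie in $[e^{-\ell},e^\ell]$. In expected time $(n+\mathrm{nnz}(W))\ell^{O(1)}$, one finds a triple for $h$ whose sources are within a factor $e^\theta$ of $(a,b)$.*

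*Proof.* We repeat the step, starting from the given triple. Superscript $0$ refers to that triple, whose flows and residuals are at most $e^{O(\ell)}$.

*Bounded iterates.* Suppose that $\mathcal F(x)\le\mathcal F(x^0)+\mu^0/200$, and let $t=\log(x/x^0)$. By (8),
$$\Phi(x,\pi^0)\le\mathcal F(x)\le\Phi(x^0,\pi^0)+\mu^0 .$$
Thus (7) gives $\sum f^0_{ij}e^{t_j-t_i}\le\sum f^0_{ij}+\mu^0$. The terms for the arcs to and from the ground show that $\|t\|_\infty=O(\ell)$. In particular, $\mathcal F$ has a minimizer $x^*$ in this range.

Define the potential
$$\mathcal P=\mathcal F(x)-\mathcal F(x^*)+\mu/200 .$$
By (7), $\mathcal F(x^*)\ge\Phi(x^0,\pi^0)-\sum f_{ij}^0$. With (8), this gives $\mathcal P^0\le e^{O(\ell)}$. As long as $\mathcal P\le\mathcal P^0$, the entries of $x$ and $y$ lie within $e^{\pm O(\ell)}$. Moreover $\mu$, and hence every $|u_i|$, is at most $e^{O(\ell)}$.

*Convergence.* By (7) and (8),
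$$\mathcal F(x^*)\ge\Phi(x^*,\pi)\ge\Phi(x,\pi)-\mu\|\log(x^*/x)\|_\infty\ge\mathcal F(x)-O(\ell)\mu .$$
Hence $\mu/200\le\mathcal P\le O(\ell)\mu$. By Lemma 7, each step multiplies $\mathcal P$ by at most $1-\Omega(1/\ell)$. After $O(\ell^2)$ steps, $\mu$ is so small that the sources $a+\alpha/y$ and $b+\beta/x$ are within a factor $e^\theta$ of the target. We stop as soon as this happens. Until then, $\mu\ge e^{-O(\ell)}$.

*The result is a triple for $h$.* The first and last triples are both triples for $\hat h$, and their sources are within a factor $e^{3\theta}$ of each other. By Lemma 3, $\pi/\pi^0$ has entries in $[e^{-6\theta},e^{6\theta}]$. So each $\pi_i$ is interior to $J_i$, and $\pi_i\in\partial h_i(u_i)$.

*Inexact steps.* The entries of $L$ are at most $e^{O(\ell)}$, and its row and column sums are at least $e^{-O(\ell)}$. Therefore $e^{-O(\ell)}I\preceq U(L)\preceq H\preceq e^{O(\ell)}I$. The graph of $\partial\phi_i$ consists of $O(1)$ explicit horizontal, vertical or exponential arcs. The function $\phi_i$ has a closed form and is $e^{O(\ell)}$-Lipschitz on its interval.

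After its linear term is absorbed into the $\phi_i$, problem (11) is an Eulerian obstacle problem. Let $K_0$ be any constant. By (A1), Proposition 6 and strong convexity, we can compute $d$, $p$ and $\xi$ to accuracy $e^{-K_0\ell}$ in time $(n+\mathrm{nnz}(W))\ell^{O(1)}$.

We then replace each computed pair $(d_i,p_i)$ by a point on the graph of $\partial\phi_i$ whose coordinate sum agrees with the computed one to the same accuracy. Such a point is found by bisection. On a monotone graph, the $\ell_1$ distance between two points equals the difference of their coordinate sums. The error therefore grows only by a constant factor. Setting $\zeta=\xi-d$ gives an exact triple for $\hat h$.

In the range under consideration, $\mathcal P$ is an $e^{O(\ell)}$-Lipschitz function of $(\log x,\log\pi,u)$. Since $\mu\ge e^{-O(\ell)}$, a large enough $K_0$ ensures that each computed step still lowers $\mathcal P$ by $\mu/800$. All the conclusions above remain valid.

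A run succeeds with good probability, and its output can be checked in linear time. We restart any run that fails the check or exceeds its time bound. ∎

**Proposition 9.** *Suppose we are given a triple with positive sources $(a^0,b^0)$, and a number $\eta\in[e^{-\ell},1)$. Suppose that $x^0,y^0,a^0,b^0$ and all nonzero finite data lie in $[e^{-\ell},e^\ell]$. In expected time $(n+\mathrm{nnz}(W))\ell^{O(1)}$, one finds a triple whose sources satisfy $0<a\le\eta a^0$ and $0<b\le\eta b^0$.*

*Proof.* In stage $t=1,2,\dots$, apply Lemma 8 with the target $e^{-t\theta}(a^0,b^0)$. The sources from the previous stage are within a factor $e^{2\theta}$ of this target. After $O(\ell)$ stages we are done. By Lemma 3, after stage $t$ the vectors $x,y$ are within a factor $e^{(t+1)\theta}$ of the initial ones. The hypotheses of Lemma 8 therefore hold throughout, with $O(\ell)$ in place of $\ell$. ∎

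### SI 3.4. Shrinking the Quadratic Form

We now turn to Proposition 6. The next lemma is the key estimate.

Let $L$ be a grounded Eulerian Laplacian with arc weights $w_{ij}$ and degrees $\deg(i)$. Its *forward walk* moves from $i$ to $j$ with probability $w_{ij}/\deg(i)$. Its *backward walk* does so with probability $w_{ji}/\deg(i)$. Stop both walks on reaching $S\cup\{0\}$. Call $S$ *$k$-hitting* if, from every starting vertex, each stopped walk visits at most $k/2$ distinct vertices in expectation.

**Lemma 10.** *If $S$ is $k$-hitting, then $H(L)\preceq8k^2U(L)+2kH(L^S)$.*

*Proof.* An *excursion* is a walk $\omega=(v_0,\dots,v_T)$, with $T\ge1$, whose endpoints lie in $S\cup\{0\}$ and whose other vertices do not. Give it the weight
$$\mathrm{wt}(\omega)=w_{v_0v_1}\prod_{t=1}^{T-1}\frac{w_{v_tv_{t+1}}}{\deg(v_t)} .$$
Expanding the inverse in the Schur complement as a geometric series gives
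$$x^\top L^Sy=\sum_\omega\mathrm{wt}(\omega)\,x_{v_0}(y_{v_0}-y_{v_T}). \tag{17}$$

Mark one step $ij$ of an excursion. The weight then factors as $w_{ij}$, times the probability of a stopped backward walk from $i$, times the probability of a stopped forward walk from $j$. Let $n_{ij}(\omega)$ count the traversals of $ij$, and let $|\omega|$ count the distinct vertices of $\omega$. It follows that
$$\sum_\omega\mathrm{wt}(\omega)\,n_{ij}(\omega)=w_{ij},\qquad\sum_\omega\mathrm{wt}(\omega)\,n_{ij}(\omega)\,|\omega|\le kw_{ij}.$$
Write $\|x\|_\omega^2=\sum_t(x_{v_t}-x_{v_{t+1}})^2$ and $U=U(L)$. The two relations give
$$x^\top Ly=\sum_\omega\mathrm{wt}(\omega)\sum_tx_{v_t}(y_{v_t}-y_{v_{t+1}}),\qquad\sum_\omega\mathrm{wt}(\omega)\,|\omega|\,\|x\|_\omega^2\le2k\|x\|_U^2. \tag{18}$$

By erasing loops, partition the steps of $\omega$ into simple cycles and one simple path from $v_0$ to $v_T$, which may be empty. Each piece $g=(g_0,\dots,g_r)$ has $r\le|\omega|$ steps. The contribution of $\omega$ to $x^\top(L-L^S)y$ is $\mathrm{wt}(\omega)$ times the sum, over its pieces, of
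$$\sum_{t<r}(x_{g_t}-x_{g_0})(y_{g_t}-y_{g_{t+1}}).$$
Indeed, the subtracted terms telescope to zero on a cycle, and to the term in (17) on the path.

The displayed sum has absolute value at most
$$\Big(\sum_t|x_{g_t}-x_{g_{t+1}}|\Big)\Big(\sum_t|y_{g_t}-y_{g_{t+1}}|\Big)\le r\,\|x\|_g\|y\|_g .$$
Apply Cauchy–Schwarz over pieces and excursions, and use (18). This gives
$$|x^\top(L-L^S)y|\le2k\,\|x\|_U\|y\|_U .$$

The simple path also shows that $(y_{v_0}-y_{v_T})^2\le|\omega|\,\|y\|_\omega^2$. Since $L^S$ is Eulerian,
$$\|y\|_{U(L^S)}^2=\tfrac12\sum_\omega\mathrm{wt}(\omega)(y_{v_0}-y_{v_T})^2\le k\|y\|_U^2 .$$
Applying (4) to $L^S$ and combining these bounds, we get
$$x^\top Ly\le\big(2k\|x\|_U+\sqrt k\,\|x\|_{H(L^S)}\big)\|y\|_U .$$
Now maximize over $y$, using (4), and square. ∎

The coefficient of $H(L^S)$ is $O(k)$ and not $O(k^2)$. This saving is what makes the recursion nearly linear.

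**Lemma 11.** *Let $L$ have $n$ vertices and $M$ nonzero entries, and let $k\ge4$. With good probability, one finds in time $M\ell^{O(1)}$ a grounded Eulerian Laplacian $L'$ on a set $S$ of $O(\ell)(n/k+1)$ vertices. It has $|S|\ell^{O(1)}$ nonzero entries, and*
$$H(L')\preceq2H(L),\qquad H(L)\preceq8k^2U(L)+4kH(L').$$

*Proof.* Sample each vertex independently with probability $4/k$. Fix a starting vertex and a direction. Averaged over the sample, the stopped walk visits at most $k/4$ distinct vertices in expectation, since each new vertex is in the sample with probability $4/k$. By Markov's inequality, with probability at least $1/2$ the sample makes this expectation at most $k/2$.

Enlarging the stopping set can only lower the expectation. The union $S$ of $O(\ell)$ independent samples is therefore $k$-hitting, except with probability $e^{-\ell}$. A Chernoff bound gives its size.

We approximate $L^S$ by eliminating the other vertices in rounds. In each round, sample each remaining vertex outside $S$ with probability $1/8$. Keep a sampled vertex if at most half of its out-weight goes to sampled vertices and at most half of its in-weight comes from them. By Markov's inequality, a sampled vertex is kept with probability at least $1/2$. Eliminate the kept vertices by (A2), with approximation parameter a small constant times $1/\ell$.

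Each round removes at least $1/16$ of the remaining vertices in expectation. So $O(\ell)$ rounds suffice, except with probability $e^{-\ell}$. By (5) and (6), each round changes the form $H$ of the Schur complement onto $S$ by a factor $1\pm O(1/\ell)$, with as small a constant as we wish. The final matrix thus satisfies $\frac12H(L^S)\preceq H(L')\preceq2H(L^S)$. The claim follows from (5) and Lemma 10. ∎

The recursion uses a slightly larger class of forms. A *mixed form* on $V$ is a positive definite matrix $Q=G+H(L)$. Here $G$ is the Laplacian of an undirected graph on $V\cup\{0\}$, with the ground coordinate fixed at zero, and $L$ is a grounded Eulerian Laplacian on a subset of $V$. The *size* of $Q$ is $|V|$ plus the numbers of edges of $G$ and arcs of $L$. We use the same letter for an undirected graph and its Laplacian.

**Lemma 12.** *Let $k\ge4$ be an integer with $\log k=O(\ell)$, and let $Q$ be a mixed form of size at most $M$, where $\log M=O(\ell)$. With good probability, one finds in time $M(k\ell)^{O(1)}$ the following objects:*

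- *a root set $R$ with $0\in R\subseteq V\cup\{0\}$;*
- *a weighted spanning forest $F$ with one root in each tree, such that each component of $F-R$ has at most $k^3$ vertices;*
- *a mixed form $Q'$ on $R\setminus\{0\}$.*

*They satisfy $Q\preceq F+Q'\preceq KQ$. If $M\ge k^3$, then $K=O(k^5)$ and $Q'$ has size at most $\ell^{c_*}M/k^3$, for an absolute constant $c_*$. If $M<k^3$, then $K=O(k^{12})$ and $R=\{0\}$.*

*Proof.* Suppose first that $M<k^3$. The empty set is $2(M+1)$-hitting, so Lemma 10 gives $H(L)\preceq O(M^2)U(L)$. A maximum-weight spanning tree $T$ of $G+U(L)$ satisfies $T\preceq G+U(L)\preceq M^2T$. A suitable multiple of $T$ serves as $F$.

Now let $M\ge k^3$. Apply Lemma 11 three times to obtain $L_0=L,L_1,L_2,L_3$. Write $U_j=U(L_j)$ and $H_j=H(L_j)$. The matrix $L_j$ has size at most $\ell^{O(1)}M/k^j$. Put
$$G^+=G+k^2U_0+k^3U_1+k^4U_2 .$$
Lemma 11 and (4) give
$$Q\preceq128\,(G^++k^3H_3),\qquad G+U_0+U_1+U_2\preceq7Q,\qquad H_3\preceq8Q. \tag{19}$$

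*The tree.* Regard $G^+$ as a multigraph containing each edge of $G$ once, and $k^{2+j}$ copies of each edge of $U_j$. It is connected and has at most $\ell^{O(1)}k^2M$ edges. Let $T$ be the tree from (A4). A tree contains no parallel edges, so $T\preceq7Q$ by (19).

For a tree edge $f$, let $\lambda_f$ be the total weight of the edges of $G^+$ whose tree paths use $f$. Then (A4) says that $\sum_f\lambda_f/w_f\le\ell^{O(1)}k^2M$. The numbers $\lambda_f$ are computed from lowest common ancestors and subtree sums.

*The roots.* Give each vertex $v$ the mass $k^2+\sum_{f\ni v}\lambda_f/w_f$. Root $T$ at $0$ and process it from the leaves upward. Mark a vertex, and detach its remaining subtree, when that subtree has mass greater than $k^5$. At most $\ell^{O(1)}M/k^3$ vertices are marked.

Let $R$ consist of the marked vertices, the ground, the vertices of $L_3$, and all lowest common ancestors of these. Then $|R|\le\ell^{O(1)}M/k^3$. Each component $X$ of $T-R$ has mass at most $k^5$, and hence at most $k^3$ vertices. Because $R$ is closed under lowest common ancestors, $X$ has at most two neighbors in $R$.

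*The forest.* Delete the tree edges that join two roots. For each component $X$ with two neighbors in $R$, delete an edge of least $\lambda_f$ on the path between those neighbors. The remaining forest $F_0$ has one root in each tree. Let $\Pi d$ assign to each vertex the value of $d$ at its root. We claim that
$$\|d-\Pi d\|_{G^+}^2\le4k^5\|d\|_{F_0}^2. \tag{20}$$

Fix a component $X$, and let $F_X$ be the set of forest edges that meet $X$. For $f\in F_X$, let $X_f\subseteq X$ be the set of vertices whose path to their root uses $f$. The boundary of $X_f$ in $T$ consists of $f$ and possibly the deleted edge of $X$. If it includes the deleted edge, then $f$ lies on the path from which that edge was chosen. In both cases $\|\mathbf 1_{X_f}\|_{G^+}^2\le2\lambda_f$.

Let $\Delta_f$ be the increment of $d$ along $f$, directed away from the root. The restriction of $d-\Pi d$ to $X$ is $e_X=\sum_{f\in F_X}\Delta_f\mathbf 1_{X_f}$. By the triangle inequality and Cauchy–Schwarz,
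$$\|e_X\|_{G^+}^2\le\Big(\sum_{f\in F_X}\frac{2\lambda_f}{w_f}\Big)\sum_{f\in F_X}w_f\Delta_f^2\le2k^5\sum_{f\in F_X}w_f\Delta_f^2 .$$
Every edge of $G^+$ meets at most two components, so $\|\sum_Xe_X\|_{G^+}^2\le2\sum_X\|e_X\|_{G^+}^2$. The sets $F_X$ are disjoint, and (20) follows.

*The smaller form.* The form $\|\Pi d\|_{G^+}^2$ is the Laplacian $G_R$ of the graph on $R$ obtained by contracting the trees. By (20),
$$G^+\preceq8k^5F_0+2G_R,\qquad G_R\preceq2G^++8k^5F_0 .$$
Sparsify $G_R$ to $G'$ by (A3), and set
$$F=2^{10}k^5F_0,\qquad Q'=2^{10}G'+H(2^{10}k^3L_3).$$
By (19) and $F_0\preceq7Q$, we have $Q\preceq F+Q'\preceq O(k^5)Q$. The form $Q'$ has the required size. It is positive definite because $\|d_R\|_{Q'}^2=\|\Pi d\|_{F+Q'}^2\ge\|\Pi d\|_Q^2$. ∎

### SI 3.5. Solving the Obstacle Problem

*Proof of Proposition 6.* Take $k=\lceil\ell^{2c_*+4}\rceil$. Start from $Q_0=H(L)$ and a size bound $M_0=O(M)$. Apply Lemma 12 repeatedly to get forms $Q_{t+1}=Q_t'$ with size bounds
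$$M_{t+1}=\ell^{c_*}M_t/k^3\le M_t/k^2 .$$
The last application is at the first level with $M_t<k^3$. There are $O(1+\log M/\log k)$ levels. Since $\|Q_{t+1}\|\le O(k^5)\|Q_t\|$, all these forms have norm at most $e^{O(\ell)}$. The chain is built once and reused.

The task at level $t$ is to minimize
$$\mathcal E(d)=\tfrac12\|d\|_{Q_t}^2+\sum_i\phi_i(d_i)$$
to additive error $\varepsilon_t$. The $\phi_i$ are convex and $\Gamma_t$-Lipschitz on their intervals, and can be evaluated in time $O(\ell)$. We will check that $\Gamma_t$ and $1/\varepsilon_t$ stay below $e^{O(\ell)}$.

Start from any point of the domain. Its gap is at most $e^{O(\ell)}$. We improve the current point $d$ in rounds, each of which works as follows.

*Compression.* Let $\tau_0=\varepsilon_t/(8M_t\Gamma_t)$. Let $\bar\phi_i$ be the piecewise linear interpolant of $\phi_i$ at the following nodes: $d_i$, the endpoints of the interval, and those points $d_i\pm2^j\tau_0$, $j\ge0$, that lie in the interval. This function is convex and $\Gamma_t$-Lipschitz, and it has $O(\ell)$ pieces. It satisfies $\bar\phi_i\ge\phi_i$, with equality at $d_i$. For each $v$ in the interval,
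$$\bar\phi_i\big(\tfrac{d_i+v}2\big)\le\tfrac12\big(\phi_i(d_i)+\phi_i(v)\big)+\Gamma_t\tau_0 .$$
If $|v-d_i|<\tau_0$, this follows from the Lipschitz bound. Otherwise some node lies between the midpoint and $v$, and it follows from convexity of $\bar\phi_i$ and then of $\phi_i$.

Let $\bar{\mathcal E}$ be the objective with $\bar\phi_i$ in place of $\phi_i$. Evaluating it midway between $d$ and the minimizer of $\mathcal E$ gives
$$\min\bar{\mathcal E}\le\tfrac12\big(\mathcal E(d)+\min\mathcal E\big)+\varepsilon_t/8. \tag{21}$$

*Acceleration.* Let $\tilde Q=F+Q_{t+1}$ and $K$ be as in Lemma 12. Apply (A5) to $\bar{\mathcal E}$ in the norm $\|\cdot\|_{\tilde Q}$, starting from $d$, with
$$J=\lceil4\sqrt K\rceil,\qquad\varepsilon'=\varepsilon_{t+1}=\varepsilon_t/(2^{10}J^2).$$
The minimizer $\bar d$ of $\bar{\mathcal E}$ satisfies $\|d-\bar d\|_{\tilde Q}^2\le2K(\bar{\mathcal E}(d)-\min\bar{\mathcal E})$. The output $d'$ therefore satisfies
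$$\mathcal E(d')\le\bar{\mathcal E}(d')\le\tfrac12\big(\mathcal E(d)+\min\bar{\mathcal E}\big)+\varepsilon_t/16 .$$
Together with (21), this gives
$$\mathcal E(d')-\min\mathcal E\le\tfrac34\big(\mathcal E(d)-\min\mathcal E\big)+\varepsilon_t/8 .$$
Thus $O(\ell)$ rounds reach accuracy $\varepsilon_t$.

*One proximal step.* At a point $y$ with entries in $[-3,3]$, the step minimizes
$$\tfrac12\|d\|_F^2+\tfrac12\|d_R\|_{Q_{t+1}}^2+g^\top d+\sum_i\bar\phi_i(d_i), \tag{22}$$
where $g$ approximates $(Q_t-\tilde Q)y$.

Computing $g$ requires two products of the form $H(L)y=LU^{-1}L^\top y$, each with $H(L)\preceq\tilde Q$. An error $e$ in the solve with $U$ produces the error $Le$, and $\|Le\|_{H(L)^{-1}}=\|e\|_U$. So (A1) gives the accuracy required by (A5) in time $M_t\ell^{O(1)}$.

Absorb $g$ into the vertex functions, and eliminate the non-root vertices of $F$ from the leaves upward. Suppose a leaf $i$ has current function $\chi_i$ and is joined to its parent $j$ with weight $w$. Eliminating it adds to $\chi_j$ the convex function
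$$d_j\longmapsto\min_{d_i}\big\{\tfrac w2(d_j-d_i)^2+\chi_i(d_i)\big\}.$$

We store each function by the polygonal graph of its subdifferential, together with one value. The operation above applies the shear $(d,p)\mapsto(d+p/w,p)$ to this graph. Adding functions merges their breakpoints. Hence the number of corners at a vertex is $O(\ell)$ times the size of its subtree. Non-root subtrees have at most $k^3$ vertices, so the elimination takes time $M_tk^{O(1)}$. The resulting functions at the roots can be evaluated in time $O(\ell)$ by binary search.

What remains of (22) is a task at level $t+1$, which we solve recursively to error $\varepsilon_{t+1}$. Back substitution gives a solution of (22) with the same error. At the last level no variables remain, and the step is solved exactly.

On $[-1,1]$, each child changes the slope of a root function by at most $2w$. The weights of $F$ and the entries of $g$ are at most $e^{O(\ell)}$, so $\Gamma_{t+1}\le\Gamma_t+e^{O(\ell)}$. Also $\varepsilon_{t+1}\ge\varepsilon_t/k^{O(1)}$. The bound on the number of levels now gives $\Gamma_t,1/\varepsilon_t\le e^{O(\ell)}$, as required.

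*Running time.* A task above the last level makes $O(\ell k^{5/2})$ recursive calls and does $M_tk^{O(1)}$ other work. A task at the last level costs $k^{O(1)}$. By the choice of $k$,
$$O(\ell k^{5/2})\cdot\frac{M_{t+1}}{M_t}=O\big(\ell^{c_*+1}k^{-1/2}\big)\le\tfrac12 .$$
The total size of the tasks therefore halves from each level to the next. The total time is $Mk^{O(1)}=M\ell^{O(1)}$. ∎

### SI 3.6. Proof of the Main Theorem

*Proof of Theorem 1.* In this proof, "polynomial" means $(n\Lambda)^{O(1)}$.

*The instance.* We use bounded diagonal subtraction on $2n$ vertices, with
$$W=\begin{pmatrix}0&B^\top\\ \bar C&0\end{pmatrix}.$$
On the first block, let $h_l(u)=c_lu^\nu$. Its interval is $[1,\infty)$ for the constrained problem and $[0,\infty)$ for the unconstrained one. On the second block, let $h_i$ be zero at $u=1$ and infinite elsewhere.

Consider a triple with positive sources, and write $x=(x^{(1)},x^{(2)})$. Then $u>0$, and we set $z_l=1/u_l$ on the first block. Positivity of the first source gives
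$$x^{(2)}>\bar Cx^{(1)},\qquad x^{(1)}>\mathrm{diag}(z)B^\top x^{(2)} .$$
Hence $\mathrm{diag}(z)Px^{(1)}<x^{(1)}$. So $z$ is feasible, and $c(z)=h(u)-\sum_lc_l$.

*The initial triple.* Write $\mathbf c=(c_1,\dots,c_n)$. For a scalar $\bar u>1$, take
$$u^0=(\bar u\mathbf 1,\ \mathbf 1),\qquad x^0=(\mathbf 1,\ \bar C\mathbf 1+\mathbf 1),\qquad y^0=\nu\bar u^{\nu-1}(\mathbf c,\ B\mathbf c+\mathbf 1).$$
This is a triple. Its sources are
$$a^0=\big(\bar u\mathbf 1-B^\top(\bar C\mathbf 1+\mathbf 1),\ \mathbf 1\big),\qquad b^0=\nu\bar u^{\nu-1}\big(\bar u\mathbf c-\bar C^\top(B\mathbf c+\mathbf 1),\ \mathbf 1\big).$$
A polynomial $\bar u$ makes all their entries at least $1$.

In particular, the uniform lockdown with level $1/\bar u$ is feasible. For any lockdown that costs no more, $\sum_lc_lz_l^{-\nu}$ and all $1/z_l$ are polynomially bounded. Every vertex lies on a cycle of $P$, so feasibility then bounds each $z_l$ from above. An optimum $z^*$ therefore exists. Put $Z=\mathrm{diag}(z^*)$.

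*The comparison point.* For $\lambda\in(0,1)$, let $\tilde u=((1+\lambda)/z^*,\ \mathbf 1)$. Taking $\lambda$ to be $\varepsilon$ divided by a large enough polynomial gives
$$h(\tilde u)-\sum_lc_l\le c(z^*)+\varepsilon/2 .$$
Define
$$\tilde x^{(1)}=\big((1+\lambda)I-ZP\big)^{-1}Z\big(a^{0,(1)}+B^\top\mathbf 1\big),\qquad\tilde x^{(2)}=\bar C\tilde x^{(1)}+\mathbf 1 .$$
Since $\rho(ZP)\le1$, we have $\tilde x>0$. Direct substitution gives $(\mathrm{diag}(\tilde u)-W)\tilde x=a^0$.

Run Proposition 9 with parameter $\eta$, and let $z$ be the resulting lockdown. Lemma 4 gives
$$c(z)\le c(z^*)+\varepsilon/2+\eta\,(b^0)^\top\tilde x. \tag{23}$$
It remains to bound $\tilde x$. The algorithm needs only this bound, and not $z^*$ or $\tilde x$ itself.

*Part 1.* The Perron vector $v$ satisfies $ZPv\le v$. Hence $z_l^*\le v_l/(Pv)_l\le\kappa(n\Lambda)^{O(1)}$. Also $((1+\lambda)I-ZP)^{-1}v\le v/\lambda$, and this inverse is nonnegative. It follows that
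$$\|\tilde x\|_\infty\le\kappa^2(n\Lambda)^{O(1)}/\varepsilon .$$
Choosing $\eta=\varepsilon^2\kappa^{-2}(n\Lambda)^{-O(1)}$ makes the last term of (23) at most $\varepsilon/2$. Proposition 9 then gives the stated time, with $\ell=O(\log(n\Lambda\kappa/\varepsilon))$.

Along any arc $lj$ of $P$, we have $v_j/v_l\le1/(z_l^*P_{lj})$, which is polynomially bounded. This proves the bound on the imbalance in terms of the diameter.

*Part 2.* In the travel model, $P=D_1Y$, where $Y=\tau^\top D_2\,\mathrm{diag}(s)\,\tau/q$ is symmetric with positive diagonal. Feasibility gives $z_l^*P_{ll}\le1$. So the diagonal matrix $\Theta=(ZD_1)^{1/2}$ and its inverse are polynomially bounded.

We have $ZP=\Theta(\Theta Y\Theta)\Theta^{-1}$. The middle factor is symmetric and has spectral radius at most $1$. Therefore
$$\big\|\big((1+\lambda)I-ZP\big)^{-1}\big\|_2\le\|\Theta\|_2\,\|\Theta^{-1}\|_2/\lambda\le(n\Lambda)^{O(1)}/\varepsilon .$$
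Thus $\eta=\varepsilon^2(n\Lambda)^{-O(1)}$ suffices in (23). Since $\mathrm{nnz}(W)=2\,\mathrm{nnz}(\tau)$, Proposition 9 gives the stated time. ∎
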